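\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ka}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Ua}{\mathcal{U}}
\newcommand{\Va}{\mathcal{V}}
\newcommand{\xs}{\mathsf{x}}
\newcommand{\ys}{\mathsf{y}}
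\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Dimension-free conditional covariance estimates for Schr\"odinger and
Sinkhorn bridges between non-log-concave Gibbs measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an analogue of the Dobrushin--F\"ollmer covariance estimate for entropic
and unregularized optimal transport. The marginals are weakly interacting Gibbs
measures on $\RR^d$ whose one-site potentials are asymptotically quadratic and may
have several wells of any depth. We bound every entry of the conditional
covariances of the Sinkhorn and Schr\"odinger transitions, uniformly in the
dimension, the starting point, the number of iterations and the small
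regularization parameter $t$.

As a consequence, the Brenier map between such measures is bi-Lipschitz with
dimension-free constants, and for short-range interactions its Jacobian decays
exponentially away from the diagonal. Sinkhorn's algorithm, started from the
one-site monotone rearrangement, converges at a dimension-free rate $1-ct$. On the
infinite lattice, the optimal stationary coupling is unique and is induced by an
invertible quasi-local map.
\end{abstract}

\section{A Dobrushin-type covariance theorem}

After normalization, the conditional mean and the conditional covariance of a
Schr\"odinger bridge are the gradient and the Hessian of its potential. They are
the entropic counterparts of the Brenier map and of its Jacobian.
Del Moral~\cite{dm} controls both by a relative entropy whenever the transitions
satisfy a transportation cost inequality, and applies this to marginals that are
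log-concave outside a ball. Greco and Tamanini~\cite{gt} obtain related bounds
from the semiconcavity of the potentials.

These hypotheses are restrictive for multimodal laws in high dimension. A product
of two double-well laws already has negative curvature on an unbounded set.
Products cause no difficulty, since their bridge factorizes. The question is what
remains true, uniformly in the dimension, when the coordinates interact weakly.
For a single Gibbs measure the answer is the theory of Dobrushin~\cite{dobrushin}
and F\"ollmer~\cite{follmer}: covariances are dominated entry by entry by a power
series in the interaction matrix. We prove the corresponding statement for the
optimal transport between two Gibbs measures.

Dimension-free Lipschitz bounds for Brenier maps go back to Caffarelli's
theorem~\cite{caffarelli} for log-concave targets, which has entropic
proofs~\cite{cp,fgp}. The entropic estimates of~\cite{ccgt,conforti} allow weakly
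log-concave marginals, but depend on a convexity profile that deteriorates with
$d$ for our models. Gw\'o\'zd\'z~\cite{gwozdz} obtains dimension-free bounds when
the potential is perturbed by a function with a fixed Euclidean Lipschitz
constant. For $d$ double wells this constant is of order $\sqrt d$. Locality is
exploited numerically in~\cite{gr,kt}, and the analysis in~\cite{kt} includes the
linearized transport equation around a product measure. To our knowledge, no
dimension-free bound on the Brenier Jacobian, or on the conditional covariances
at their natural scale $t$, was known for interacting multi-well systems.

We now describe the models. A smooth function $u:\RR\to\RR$ is called
\emph{admissible} if $u''$ has finite positive limits at $+\infty$ and at
$-\infty$. Nothing else is required on compact sets. Fix admissible $u$ and $v$,
normalized so that $e^{-u}$ and $e^{-v}$ are probability densities. Let $T$ be
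the increasing map that sends $e^{-u}$ to $e^{-v}$, and let $S:=T^{-1}$. The
marginals are probability measures $\mu(dx)=e^{-U(x)}dx$ and
$\eta(dy)=e^{-V(y)}dy$ on $\RR^d$, where
$$
U(x)=\sum_{i}u(x_i)+\Ua(x),\qquad V(y)=\sum_{i}v(y_i)+\Va(y).
$$
Put $\br{z}:=\sqrt{1+z^2}$. We assume that the interactions $\Ua,\Va$ are smooth
and that, for all $x,i,j$,
\begin{equation}\label{H}
|\partial_i\Ua(x)|\vee|\partial_i\Va(x)|\le\delta\,\br{x_i},
\qquad
|\partial_{ij}\Ua(x)|\vee|\partial_{ij}\Va(x)|\le\delta\,Q_{ij}.
\end{equation}
Here $Q$ is a symmetric matrix with nonnegative entries and spectral norm
$\|Q\|_2\le1$. The total interaction energy may thus be of order $\delta d$. We
set
$$
J:=\sum_{k\ge0}\frac{Q^k}{(k+1)^2}.
$$

For $t>0$, the Schr\"odinger bridge $P_{\mu,\eta}$ is the coupling of
$(\mu,\eta)$ with least relative entropy with respect to
$\mu(dx)\,\mathcal N(x,tI)(dy)$. Let $(\eta_n,T_n):=(\eta,T)$ for even $n$ and
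$(\eta_n,T_n):=(\mu,S)$ for odd $n$. We start Sinkhorn's algorithm from the
one-site solution $\varphi_{-1}(y):=\sum_i\int_0^{y_i}S$. Its transitions are
\begin{equation}\label{sinkhorn}
\Ka_n(x,dy):=\exp\Big(\frac{x\cdot y-\varphi_n(x)-\varphi_{n-1}(y)}{t}\Big)\,\eta_n(dy),
\qquad n\ge0,
\end{equation}
where $\varphi_n(x)$ is determined by $\Ka_n(x,\RR^d)=1$. The Sinkhorn bridges
are $\Pa_{2n}:=\mu(dx)\Ka_{2n}(x,dy)$ and
$\Pa_{2n+1}:=\eta(dy)\Ka_{2n+1}(y,dx)$. The mean and the covariance matrix of
$\Ka_n(x,\cdot)$ are
$$
m_n(x)=\nabla\varphi_n(x)\qquad\mbox{and}\qquad\sigma_n(x)=t\,\nabla^2\varphi_n(x).
$$

\begin{theo}\label{theo-1}
Let $u,v$ be admissible and let $\varepsilon>0$. There exist $\delta_0,t_0>0$,
depending only on $(u,v,\varepsilon)$, with the following property. In any
dimension, if \eqref{H} holds with $\delta\le\delta_0$ and if $t\le t_0$, then
for all $n\ge0$, $x\in\RR^d$ and $i,j$,
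\begin{equation}\label{main}
|m_{n,i}(x)-T_n(x_i)|\le\varepsilon\,\br{x_i},
\qquad
\big|t^{-1}\sigma_{n,ij}(x)-T_n'(x_i)\,1_{i=j}\big|\le\varepsilon\,J_{ij}.
\end{equation}
\end{theo}

Letting $n\to\infty$ and then $t\to0$ gives our second result. We write $\Ha$ for
the relative entropy and $m_{\mu,\eta}(x)$ for the conditional mean of $y$ given
$x$ under $P_{\mu,\eta}$.

\begin{theo}\label{theo-2}
The parameters $\delta_0,t_0$ in Theorem~\ref{theo-1} can be chosen so that the
following also holds, with constants $c,C>0$ depending only on $(u,v)$.
\begin{enumerate}
\item[(i)] The forward and backward transitions of $P_{\mu,\eta}$ satisfy
\eqref{main}, with $T$ and $S$ respectively.
\item[(ii)] The Brenier map $\bT$ from $\mu$ to $\eta$ and its inverse are
$C$-Lipschitz, and almost everywhere
$$
|\bT_i(x)-T(x_i)|\le\varepsilon\,\br{x_i},
\qquad
|\partial_j\bT_i(x)-T'(x_i)\,1_{i=j}|\le\varepsilon\,J_{ij}.
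$$
The same bounds hold for $(\bT^{-1},S)$.
\item[(iii)] For all $n\ge0$,
$$
t\,\Ha(P_{\mu,\eta}\,|\,\Pa_{2n})+\int\|m_{2n}-m_{\mu,\eta}\|^2\,d\mu
\le C\,d\,(1+ct)^{-n}.
$$
\end{enumerate}
\end{theo}

In Section~\ref{sec-eot} we apply these theorems to lattice and mean field models
and to mixtures of $2^d$ Gaussians, and we deduce a Brenier theorem in infinite
volume. We also show that the smallness of $\delta$ cannot be dropped. The
thresholds $\delta_0,t_0$ are not explicit, and the first condition in \eqref{H}
excludes the unbounded interaction $x_ix_j$.

The essential point is that $\delta_0$ does not depend on $t$. Applying
Dobrushin's estimate at each Sinkhorn step loses a relative amount comparable to
the interaction strength, while one step only contracts by a factor $1-O(t)$.
That argument requires $\delta=O(t)$ and says nothing about the Brenier map. We
show instead that a suitable function of the normalized covariance obeys a
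Feynman--Kac recursion. Its potential changes sign, but the recursion is stable
because of the one-site Stein kernel. Its errors are quadratic in the conditional
fluctuations of the Hessian. We do not bound these fluctuations at each step.
We only sum them along the chain over $1/t$ steps.

This last device is a discrete form of the BMO method for quadratic backward
equations with small data~\cite{tevzadze}. The entrywise use of the
Helffer--Sj\"ostrand representation is classical for spin
systems~\cite{hs,menz}. The diffusion operator of Lemma~\ref{lem-id} appears in
the scaling limit of Sinkhorn's algorithm~\cite{berman,dkps}, and the associated
potential is Kolesnikov's curvature of the Hessian metric~\cite{kolesnikov}.

\section{Some notation and preliminary results}

\subsection{Matrices and log-concave measures}

Absolute values of matrices and inequalities between matrices are always
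understood \emph{entrywise}. We write $\{X,X'\}:=XX'+X'X$, and $e_i$ is the $i$-th
basis vector. Since $\sum_{l=0}^k(l+1)^{-2}(k-l+1)^{-2}\le7(k+1)^{-2}$, we have
$$
I\le J,\qquad Q\le4J,\qquad J^2\le7J,\qquad\|J\|_2\le2.
$$
Hence, if $|X|\le\theta J$ with $\theta\le1/14$, then
\begin{equation}\label{neumann}
\|X\|_2\le2\theta,\qquad|X|^k\le(7\theta)^kJ\quad(k\ge0),\qquad|(I+X)^{-1}-I|\le2\theta J.
\end{equation}

Let $\Da_2$ be the $2$-Wasserstein distance. A measure $\pi$ satisfies
$\TT_2(\rho)$ if $\Da_2(\cdot,\pi)^2\le2\rho\,\Ha(\cdot\,|\,\pi)$. This follows
from the log-Sobolev inequality $LS(\rho)$, which bounds the entropy by $\rho/2$
times the Fisher information~\cite{ov}. We write $\sd$ for the standard
deviation.

Let $Y$ have a law $\pi\propto e^{-\Phi/t}$, where $\Phi$ is smooth and the
spectrum of $H:=\nabla^2\Phi$ lies in a fixed interval $[c,C]$ with $c>0$. Then
$\pi$ satisfies $LS(t/c)$, see~\cite{bgl}. For $g\in H^1(\pi)$, and with a
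universal constant $C_0$,
\begin{equation}\label{basic}
\sd(g)^2\le\frac tc\,\EE\|\nabla g\|^2,\qquad
\|g-\EE g\|_{L^4}\le C_0\sqrt{t/c}\ {\rm Lip}(g),\qquad
\EE(g\,\partial_i\Phi)=t\,\EE\,\partial_ig.
\end{equation}
For vector fields $w,w'\in H^1(\pi)^d$ put
$$
\Ea(w,w'):=t\sum_k\EE(\nabla w_k\cdot\nabla w'_k)+\EE(w\cdot Hw').
$$
For $\zeta\in\RR^d$, let $w^\zeta$ be the field such that
$\Ea(w^\zeta,w)=\zeta\cdot\EE w$ for all $w$. The Helffer--Sj\"ostrand
representation~\cite{hs} states that
\begin{equation}\label{HS}
\EE\,w^\zeta=t^{-1}\Cov(Y)\,\zeta.
\end{equation}

\subsection{The one-site problem}

Let $\Ca$ be the set of continuous functions on $\RR$ with finite limits at
$\pm\infty$. For $\phi\in\Ca$,
\begin{equation}\label{UC}
\sup\{|\phi(z)-\phi(z')|:\ |z-z'|\le\epsilon\br z\}\longrightarrow0
\quad\mbox{as }\epsilon\to0.
\end{equation}
Let $\Sa$ be the set of smooth $\phi\in\Ca$ such that $z\phi'(z)$ and $\phi''(z)$
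tend to $0$ at $\pm\infty$. Let $\bar z$ be the mean of $e^{-v}$, and put
$$
L:=\log T',\qquad\tau(z):=e^{v(z)}\int_z^\infty(y-\bar z)\,e^{-v(y)}\,dy.
$$

\begin{lem}\label{lem-1d}
We have $L,\tau\in\Sa$ and $\inf\tau>0$. Both $T'(z)$ and $T(z)/z$ tend to
$(u''(\pm\infty)/v''(\pm\infty))^{1/2}$ as $z\to\pm\infty$.
\end{lem}

\begin{proof}
We argue at $+\infty$, the other end being symmetric. By l'H\^opital's rule,
$\int_z^\infty e^{-u}\sim e^{-u(z)}/u'(z)$, and likewise for $v$. Equating the
tails at $z$ and at $T(z)$ gives $u(z)\sim v(T(z))$ and
$T'=e^{v(T)-u}\sim u'/v'(T)$. The two limits follow. The function $\tau$ is
positive, and the same rule gives $\tau\to1/v''(+\infty)$. Differentiating,
\begin{equation}\label{ode}
\begin{aligned}
L'&=T'v'(T)-u', & L''-(v\circ T)'L'&=T'^2v''(T)-u'',\\
\tau'&=v'\tau-(z-\bar z),\qquad & \tau''-v'\tau'&=v''\tau-1.
\end{aligned}
\end{equation}
So each $\phi\in\{L,\tau\}$ solves an equation $\phi''-w'\phi'=g$ in which
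$g\to0$, the ratio $w'(z)/z$ has a positive limit, and $\phi'$ grows at most
linearly. Therefore $\phi'(z)=-e^{w(z)}\int_z^\infty ge^{-w}=o(1/z)$, and the
equation then gives $\phi''\to0$.
\end{proof}

We parametrize the graph of $T$ as $r\mapsto(\xs(r),\ys(r))$, with $\ys=T(\xs)$
and $\xs+\ys=r$. Dots denote derivatives in $r$. Put
$$
a:=T'(\xs),\qquad\ell:=\log a,\qquad\kappa:=\frac{(1+a)^2}{a},
\qquad\mbox{so that}\qquad
\dot\xs=\frac1{1+a},\quad\dot\ys=\frac a{1+a},\quad\dot\xs\,\dot\ys=\frac1\kappa.
$$
All these functions belong to $\Sa$, and so does $h:=\tau(\ys)/\sqrt a$. Except
for $\ell$, they are bounded below by positive constants. Define
\begin{align*}
\Ga_v\phi&:=\tfrac12\kappa\ddot\phi-v'(\ys)\dot\phi,&
p_v&:=a\,v''(\ys)+\tfrac14\kappa\dot\ell^2,&
G_v&:=\Ga_vh-\tfrac12p_vh,\\
\Ga_u\phi&:=\tfrac12\kappa\ddot\phi-u'(\xs)\dot\phi,&
p_u&:=a^{-1}u''(\xs)+\tfrac14\kappa\dot\ell^2,&
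G_u&:=\Ga_uh-\tfrac12p_uh.
\end{align*}
The functions $p_u,p_v,G_u,G_v$ belong to $\Ca$, and the limits of $p_u$ and
$p_v$ at $\pm\infty$ are positive.

\begin{lem}\label{lem-id}
We have $G_u+G_v=-\sqrt a$ and
$$
q:=a\,v''(\ys)-\Ga_v\ell=a^{-1}u''(\xs)+\Ga_u\ell\ \in\Ca.
$$
\end{lem}

\begin{proof}
Use the variable $z=\xs(r)$, so that $r=z+T(z)$ and $\kappa\dot\ell^2=L'^2/T'$.
The first formula in \eqref{ode} gives
$\Ga_u+\Ga_v=(1/T')\,\partial_z^2-v'(T)\,\partial_z$. The second one then reads
$(\Ga_u+\Ga_v)\ell=av''(\ys)-a^{-1}u''(\xs)$, which is the identity for $q$.
Using it we find, for any smooth $g$,
$$
\sqrt{T'}\,\Big(\Ga_u+\Ga_v-\frac{p_u+p_v}2\Big)\frac g{\sqrt{T'}}
=\frac{g''-L'g'}{T'}-v'(T)g'-T'v''(T)g
=\Big(\frac{g'}{T'}-v'(T)g\Big)'.
$$
For $g=\tau\circ T$ the right-hand side equals $-T'$, by \eqref{ode}.
\end{proof}

Exchanging the two marginals replaces $(u,v,\xs,\ys,a,\ell)$ by
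$(v,u,\ys,\xs,1/a,-\ell)$ and leaves $\kappa$ and $q$ unchanged. For this reason
we only write out the even Sinkhorn steps. We put $(p_n,G_n):=(p_v,G_v)$ for even
$n$ and $(p_n,G_n):=(p_u,G_u)$ for odd $n$.

\section{Proof of Theorem~\ref{theo-1}}

The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $(u,v)$. We
write $o(1)$ for a quantity bounded by a function of $(t,\delta)$ that depends
only on $(u,v)$ and tends to $0$ as $(t,\delta)\to(0,0)$. All estimates are thus
uniform in $d,Q,n,x,i,j$.

For small $\delta$ we have $x_i\partial_iU(x)\ge cx_i^2-C$, and likewise for $V$.
By induction, each $\varphi_n$ is then finite, smooth and convex. We put
$m_{-1}:=\nabla\varphi_{-1}$ and $A_n:=\nabla^2\varphi_n$ for $n\ge-1$.

\subsection{Conditional means}

\begin{lem}\label{lem-mean}
We have $m_{n,i}(x)=T_n(x_i)+o(1)\br{x_i}$.
\end{lem}

\begin{proof}
\emph{Comparison.} For an increasing bi-Lipschitz function $G$, let
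$\mathsf m_G(z)$ be the mean of the density on $\RR$ proportional to
$y\mapsto\exp((zy-\int_0^yG)/t)$. Let $n$ be even and suppose that
$\partial_i(\varphi_{n-1}+tV)(y)\ge G(y_i)$ for all $y$. The ratio of the $i$-th
marginal density of $\Ka_n(x,\cdot)$ to the above density, taken with $z=x_i$, is
then nonincreasing. Hence $m_{n,i}(x)\le\mathsf m_G(x_i)$. The same holds with
both inequalities reversed, and for odd $n$ with $U$ in place of $V$.

\emph{Laplace expansion.} Let $g$ be a fixed Lipschitz function and put
$\tilde g:=g+\frac12(\log S')'$, which is also Lipschitz. We claim that, as
$t\to0$ and uniformly in $z$,
\begin{equation}\label{laplace}
\mathsf m_{S+tg}(z)=T(z)-t\,T'(z)\,\tilde g(T(z))+o(t)\br z.
\end{equation}
Let $G=S+tg$, and let $Y$ have the above density, with mean $\mathsf m$. By
\eqref{basic} we have $\EE G(Y)=z$, $\Cov(Y,G(Y))=t$ and
$\|Y-\mathsf m\|_{L^4}=O(\sqrt t)$. Since $S''$ is bounded and uniformly
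continuous, Taylor's formula gives first $\sd(Y)^2=t/S'(\mathsf m)+o(t)$, and
then $z=S(\mathsf m)+t\tilde g(\mathsf m)+o(t)$. It follows that
$\mathsf m-T(z)$ is at most of order $t\br z$. Applying $T$, and using
\eqref{UC} for $T'$, we obtain \eqref{laplace}. This expansion is valid for every
admissible pair.

\emph{Barriers.} Fix a small $\epsilon>0$ and assume $\delta\le\epsilon$. Define
an admissible pair by $u_+'=u'+2\epsilon\br\cdot$ and
$v_+'=v'-2\epsilon\br\cdot$, with associated functions $T_+,S_+,L_+$. By
stochastic ordering, $T_+\ge T$ and $S_+\le S$. We claim that, for $t$ small in
terms of $\epsilon$,
\begin{equation}\label{barrier}
m_{n,i}(x)\ge S_+(x_i)\quad(n\mbox{ odd}),\qquad
m_{n,i}(x)\le\big(T_+-tu_+'-\tfrac t2L_+'\big)(x_i)\quad(n\mbox{ even}).
\end{equation}
This is true for $n=-1$. Let $n$ be even and assume it for $n-1$. By \eqref{H},
the comparison applies with $G=S_++t(v_+'+\epsilon\br\cdot)$. By \eqref{laplace}
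and \eqref{ode}, for small $t$,
$$
\mathsf m_G=T_+-tu_+'-\tfrac t2L_+'-t\epsilon\,T_+'\br{T_+}+o(t)\br\cdot
\ \le\ T_+-tu_+'-\tfrac t2L_+'.
$$
This proves the claim for $n$. It gives
$\partial_i(\varphi_n+tU)(x)\le G(x_i)$ with
$G=T_+-t(\frac12L_+'+\epsilon\br\cdot)$. Formula \eqref{laplace} for the pair
$(v_+,u_+)$ yields
$\mathsf m_G=S_++t\epsilon S_+'\br{S_+}+o(t)\br\cdot\ge S_+$. This proves the
claim for $n+1$.

Replacing $\epsilon$ by $-\epsilon$ gives maps $T_-,S_-$ and the reverse of
\eqref{barrier}. By Lemma~\ref{lem-1d}, the functions $T_\pm/\br\cdot$ are
continuous on $[-\infty,\infty]$, and they converge there monotonically to
$T/\br\cdot$ as $\epsilon\downarrow0$. The convergence is uniform by Dini's
theorem. The same is true for $S_\pm$, and the lemma follows.
\end{proof}

\subsection{Normalized covariances and the induction hypothesis}

Put $r_{n,i}(x):=x_i+m_{n,i}(x)$. For even $n$ define
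$$
f_{n,i}(x):=x_i-\xs(r_{n,i}(x)),\qquad
\widehat A_{n,ij}:=\frac{A_{n,ij}}{\sqrt{a(r_{n,i})\,a(r_{n,j})}},\qquad
E_n:=\widehat A_n-I.
$$
For odd $n$ we use $(\ys,1/a)$ in place of $(\xs,a)$. Then $E_{-1}=0$, and
Lemma~\ref{lem-mean} gives
\begin{equation}\label{fsmall}
f_{n,i}=o(1)\,\br{r_{n,i}}.
\end{equation}
We write $\sd_n(g)(x)$ for the standard deviation of $g$ under $\Ka_n(x,\cdot)$,
and we set
$$
s_{n,ij}:=\sd_n(E_{n-1,ij}),\qquad\xi_{n,i}:=t^{-1/2}\sd_n(f_{n-1,i}).
$$

Let $N:=\lceil1/t\rceil$. For a sequence $\phi=(\phi_k)$ of nonnegative functions
put $[\phi]_{-1}:=0$ and
$$
[\phi]_n:=\max_{\substack{0\le l\le l'\le n\\ l'-l<N}}\ \sup_x\
\sum_{k=l}^{l'}\Ka_{l'}\Ka_{l'-1}\cdots\Ka_{k+1}(\phi_k)(x).
$$
This is the largest expected sum of $\phi$ over $N$ consecutive steps of the
chain. We have $[t]_n\le2$ and $[\phi]_n\le[\phi]_{n-1}+\sup\phi_n$. The
functional $[\phi^2]_n^{1/2}$ satisfies the triangle inequality, and
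$[\phi\psi]_n^2\le[\phi^2]_n[\psi^2]_n$. We also have the energy estimate
\begin{equation}\label{energy}
\sup_{-1\le k\le n}|g_k|\le M,\quad|g_k+\Ka_k(g_{k-1})|\le\chi_k
\quad\Longrightarrow\quad
[\sd_k(g_{k-1})^2]_n\le M^2+2M[\chi]_n.
\end{equation}
Indeed $\sd_k(g_{k-1})^2\le\Ka_k(g_{k-1}^2)-g_k^2+2M\chi_k$, and the first two
terms telescope.

Fix $\theta>0$, small in terms of $(u,v)$. Then take $(t,\delta)$ so small that
$\sqrt t$, $\delta$, and each of the finitely many $o(1)$ terms below are at most
$\theta^2$. We shall prove by induction on $n$ that
\begin{equation}\label{IH}
|E_k|\le\theta J\quad(k\le n)\qquad\mbox{and}\qquad
[s_{k,ij}^2]_n^{1/2}\le\theta J_{ij}\quad\mbox{for all }i,j.
\end{equation}
This implies Theorem~\ref{theo-1}. Indeed, for even $n$ we have
$a(r_{n,i})=T'(x_i)+o(1)$ by \eqref{fsmall} and \eqref{UC}, and similarly for odd
$n$. So \eqref{IH} gives the second bound in \eqref{main} with $C\theta$ in place
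of $\varepsilon$.

\subsection{One Sinkhorn step}

In this subsection and the next, $n\ge0$ is even and $|E_k|\le\theta J$ for
$k<n$. Fix $x$, and let $Y$ have law $\Ka_n(x,\cdot)\propto e^{-\Phi/t}$, where
$$
\nabla\Phi=m_{n-1}+t\nabla V-x,\qquad H=\nabla^2\Phi=A_{n-1}+t\nabla^2V.
$$
By \eqref{neumann} the spectrum of $H$ lies in $[c,C]$, so \eqref{basic} and
\eqref{HS} apply. We abbreviate $r_i:=r_{n,i}(x)$, $\xi_i:=\xi_{n,i}(x)$,
$s:=s_n(x)$ and
$$
R_i:=r_{n-1,i}(Y),\qquad\Xi_i:=f_{n-1,i}(Y),\qquad\bar E:=\EE\,E_{n-1}(Y).
$$
The variable $R_i$ is a $C$-Lipschitz function of $Y$. By definition,
\begin{equation}\label{decomp}
Y_i=\ys(R_i)+\Xi_i,\qquad
\partial_i\Phi(Y)=\xs(R_i)-\Xi_i+t\,\partial_iV(Y)-x_i.
\end{equation}

\begin{lem}\label{lem-step}
For a fixed function $\phi$, the following estimates hold.
\begin{enumerate}
\item[(a)] $\EE R_i=r_i-t\,v'(\ys(r_i))+o(t)\br{r_i}$, and
$\|v''(Y_i)-v''(\ys(r_i))\|_{L^2}=o(1)$.
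\item[(b)] If $\phi\in\Ca$, then $\|\phi(R_i)-\phi(r_i)\|_{L^2}=o(1)$. If
$\dot\phi\in\Ca$, then $\sd(\phi(R_i)-\dot\phi(r_i)R_i)=o(\sqrt t)$.
\item[(c)] $\|\nabla\Xi_i\|+\xi_i\le C\theta$, and
$|\EE\,\partial_i\Xi_i|+|\bar E_{ii}|\le C\xi_i+o(1)$.
\item[(d)] Both $Y_i-\dot\ys(r_i)R_i$ and $\partial_i\Phi-\dot\xs(r_i)R_i$ have
standard deviation at most $\sqrt t\,(\xi_i+o(1))$. Moreover
$$
\Cov(R_i,R_j)=t\,\big(\kappa(r_i)1_{i=j}+O(\xi_i+\xi_j)+o(1)\big).
$$
\item[(e)] If $\phi\in\Sa$, then
$\EE\phi(R_i)=\phi(r_i)+t\,\Ga_v\phi(r_i)+t\,O(|\ddot\phi(r_i)|\,\xi_i)+o(t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $\EE\nabla\Phi=0$ and $\EE Y=m_n(x)$, we have
$\EE R_i=r_i-t\,\EE\,\partial_iV$. Also $\EE Y_i-\ys(r_i)=-f_{n,i}(x)$, so
$\|Y_i-\ys(r_i)\|_{L^2}=o(1)\br{r_i}$ by \eqref{fsmall}. We conclude with
\eqref{H}, the boundedness of $v''$, and \eqref{UC}.

(b) By (a), $\|R_i-r_i\|_{L^2}\le C\sqrt t\,\br{r_i}$, and \eqref{UC} gives the
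first claim. The second follows from the first and the Poincar\'e inequality in
\eqref{basic}.

(c) We have $\nabla R_i=e_i+A_{n-1}e_i$ and $1-\dot\ys=\dot\ys/a=\dot\xs$. Hence
$$
\nabla\Xi_i=-\dot\ys(R_i)\big(A_{n-1}-a(R_i)^{-1}I\big)e_i,
\qquad\partial_i\Xi_i=-\dot\xs(R_i)\,E_{n-1,ii}.
$$
The first formula gives $\|\nabla\Xi_i\|\le C\theta$, and then
$\xi_i\le C\theta$. Next,
$t\,|\EE\,\partial_i\Xi_i|=|\Cov(\Xi_i,\partial_i\Phi)|\le Ct\xi_i$. The bound on
$\bar E_{ii}$ follows from the second formula and (b).

(d) The first claim follows from \eqref{decomp}, (b) and
$\sd(t\partial_iV)\le Ct^{3/2}$. Inserting it in the identity
$\Cov(Y_i,\partial_j\Phi)=t\,1_{i=j}$ gives the second, because
$\dot\xs\dot\ys=1/\kappa$.

(e) Since $\ddot\phi$ is bounded and uniformly continuous, the $L^4$ bound in
\eqref{basic} gives
$$
\EE\phi(R_i)=\phi(\EE R_i)+\tfrac12\ddot\phi(\EE R_i)\,\sd(R_i)^2+o(t).
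$$
We apply \eqref{UC} to $\ddot\phi$ and to $\br\cdot\dot\phi$, and use (a). This
shows that $\ddot\phi(\EE R_i)=\ddot\phi(r_i)+o(1)$ and
$\phi(\EE R_i)=\phi(r_i)-tv'(\ys(r_i))\dot\phi(r_i)+o(t)$. We conclude with (d).
\end{proof}

The terms in $\xi_i$ are of first order in $\theta$. The next lemma shows that
they are negligible on average, as long as they carry a weight that vanishes at
infinity.

\begin{lem}\label{lem-xi}
If $\omega\in\Ca$ is a fixed nonnegative function that vanishes at $\pm\infty$,
then $[t\,\omega(r_{k,i})\,\xi_{k,i}]_n=o(1)$.
\end{lem}

\begin{proof}
Put $g_k:=f_{k,i}/\br{r_{k,i}}$, so that $M:=\sup_k\sup|g_k|=o(1)$. Taylor's
formula at $\EE R_i$ and Lemma~\ref{lem-step}(a) give
$$
\EE\,\Xi_i=-f_{n,i}(x)+O(t)\br{r_i},\qquad
\EE\br{R_i}^{-1}=\br{r_i}^{-1}(1+O(t)).
$$
For the second formula we used that the second derivative of $\br\cdot^{-1}$ at
$z$ is bounded by $C\br{\EE R_i}^{-1}\br{z-\EE R_i}$. The covariance of $\Xi_i$
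and $\br{R_i}^{-1}$ is $O(t)$. Hence $|g_n+\Ka_n(g_{n-1})|\le Ct$. Writing
$\Xi_i=g_{n-1}(Y)\br{\EE R_i}+g_{n-1}(Y)(\br{R_i}-\br{\EE R_i})$, we also get
$$
\sqrt t\,\xi_i\le C\br{r_i}\,\sd_n(g_{n-1})(x)+CM\sqrt t.
$$
Both bounds hold at every step $k\le n$. By \eqref{energy},
$[t\,\xi_{k,i}^2/\br{r_{k,i}}^2]_n\le CM$. Since $\xi_{k,i}\le C$, the
Cauchy--Schwarz inequality gives, for every $K>0$,
$$
[t\,\omega(r_{k,i})\,\xi_{k,i}]_n\le C\sup_{|r|>K}\omega(r)+C\br K\sqrt M\,\sup\omega.
$$
Let $(t,\delta)\to0$ and then $K\to\infty$.
\end{proof}

\subsection{The covariance recursion}

A Sinkhorn step approximately inverts $\widehat A$. We therefore study a function
of $\widehat A$ that is odd under inversion, with a small corrector:
\begin{equation}\label{defF}
F_n:=\tfrac12\big(\widehat A_n-\widehat A_n^{-1}\big)+\tfrac t2\diag\big(q(r_{n,i})\big).
\end{equation}
Fix $c_*>0$ below the limits of $p_u$ and $p_v$ at $\pm\infty$. The function
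$$
\omega:=\dot\ell^2+|\ddot\ell|+(c_*-p_u)_++(c_*-p_v)_+
$$
vanishes at $\pm\infty$. Put $b_n:=s_n+\theta\sqrt t\,J$ and
$$
\lambda_{n,ij}:=\tfrac12\big(p_n(r_{n,i})+p_n(r_{n,j})\big)\quad(i\ne j),
\qquad\lambda_{n,ii}:=p_n(r_{n,i})\vee c_*.
$$

\begin{prop}\label{prop-rec}
We have $|E_n|\le C\theta J$ and
\begin{equation}\label{rec}
F_{n,ij}=-(1-t\lambda_{n,ij})\,\Ka_n(F_{n-1,ij})+\Ra_{n,ij},
\end{equation}
where
\begin{equation}\label{rem}
|\Ra_n|\le C\,J\,\Big(b_nJb_n+t\diag\big(\omega(r_{n,i})\,\xi_{n,i}\big)\Big)\,J.
\end{equation}
\end{prop}

\begin{proof}
Write $b:=b_n(x)$. Call a matrix \emph{negligible} if it satisfies the bound
\eqref{rem} at $x$, and write $\equiv$ for equality up to a negligible matrix.
The product of a negligible matrix with a matrix bounded by $CJ$ is negligible. A
matrix bounded by $Ct\theta^2J$ is negligible. Since $s\le\theta J$, a negligible
matrix is bounded by $C\theta^2J$.

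\emph{Step 1: test fields.} Let $\alpha:=\sqrt a$ and $w^i:=\alpha(R_i)\,e_i$.
Let $\nu$ be the diagonal matrix with entries $\EE\alpha(R_i)/\alpha(r_i)$. Put
$\zeta_j:=A_n(x)^{-1}\EE w^j$ and $g^j:=w^j-w^{\zeta_j}$. By \eqref{HS} the field
$g^j$ is centered. Moreover $\Ea(g^j,g)=\Ea(w^j,g)$ for every centered field $g$,
and
\begin{equation}\label{schur}
(\nu\widehat A_n^{-1}\nu)_{ij}=\EE w^i\cdot\zeta_j=\Ea(w^i,w^j)-\Ea(w^i,g^j).
\end{equation}

\emph{Step 2: the last term of \eqref{schur} is negligible.} For a scalar
function $g$ put $\|g\|_*^2:=\EE g^2+t\,\EE\|\nabla g\|^2$. We claim that, if $g$
is centered,
\begin{equation}\label{residual}
|\Ea(w^i,g\,e_k)|\le C\,b_{ik}\,\|g\|_*.
\end{equation}
By the definition of $E_{n-1}$,
$$
\alpha(R_i)H_{ik}=\frac{1_{i=k}}{\alpha(R_i)}+\frac{E_{n-1,ik}}{\alpha(R_k)}
+t\,\alpha(R_i)\,\partial_{ik}V.
$$
The second term has standard deviation at most
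$C(s_{ik}+\theta\sqrt tJ_{ik})$, and the third is bounded by $CtJ_{ik}$. This
proves \eqref{residual} for $k\ne i$. For $k=i$ it remains to bound
\begin{equation}\label{cancel}
t\,\EE\big(\nabla[\alpha(R_i)]\cdot\nabla g\big)+\EE\big(g/\alpha(R_i)\big).
\end{equation}
Differentiating the first formula in \eqref{decomp} gives
\begin{equation}\label{gradalpha}
\nabla[\alpha(R_i)]=(\dot\alpha/\dot\ys)(R_i)\,(e_i-\nabla\Xi_i).
\end{equation}
We now allow errors $O(\theta\sqrt t)\|g\|_*$ and use
Lemma~\ref{lem-step}(b)--(d). The first term of \eqref{cancel} becomes
$$
(\dot\alpha/\dot\ys)(r_i)\ t\,\EE\,\partial_ig
=(\dot\alpha/\dot\ys)(r_i)\ \EE(g\,\partial_i\Phi),
$$
and then $(\dot\alpha\dot\xs/\dot\ys)(r_i)\,\EE(gR_i)$. The second term becomes
$-(\dot\alpha/a)(r_i)\,\EE(gR_i)$. They cancel because $\dot\xs/\dot\ys=1/a$.
This proves \eqref{residual}.

Put $Z_{kj}:=\|g^j_k\|_*$. We test $\Ea(g^j,g)=\Ea(w^j,g)$ with $g=g^j_ke_k$.
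Since $H_{kk}\ge c$ and $|H_{kl}|\le C\theta J_{kl}$ for $l\ne k$, this gives
$Z\le Cb+C\theta JZ$. Iterating, we get $Z\le CJb$ for small $\theta$. By
\eqref{residual},
$$
|\Ea(w^i,g^j)|\le C(bZ)_{ij}\le C(bJb)_{ij}.
$$

\emph{Step 3: the main terms of \eqref{schur}.} We have
$$
\Ea(w^i,w^j)=(I+\bar E)_{ij}+t\,\EE\big(\alpha(R_i)\alpha(R_j)\,\partial_{ij}\Va\big)
+t\,1_{i=j}\,\EE\big(a(R_i)v''(Y_i)+\|\nabla[\alpha(R_i)]\|^2\big).
$$
The term containing $\Va$ is negligible. Note that
$(\dot\alpha/\dot\ys)^2=\frac14\kappa\dot\ell^2$. Expanding the square in
\eqref{gradalpha} and using Lemma~\ref{lem-step}(a)--(c), we see that the last
expectation equals $p_v(r_i)+O(\omega(r_i)\xi_i+\theta^2)$. Let
$\mathsf p:=\diag(p_v(r_i))$, $\mathsf q:=\diag(q(r_i))$ and
$\Lambda:=\frac12(\mathsf p-\mathsf q)$. Since
$$
2\,\Ga_v\alpha/\alpha=\Ga_v\ell+\tfrac14\kappa\dot\ell^2=p_v-q
\qquad\mbox{and}\qquad|\ddot\alpha|\le C\omega,
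$$
Lemma~\ref{lem-step}(e) gives $\nu\equiv I+t\Lambda$. Thus \eqref{schur} reads
$\nu\widehat A_n^{-1}\nu\equiv\bar B+t\mathsf p$ with $\bar B:=I+\bar E$, and so
\begin{equation}\label{Ainv}
\widehat A_n^{-1}\equiv\bar B+\Delta,\qquad
\Delta:=t\big(\mathsf q-\{\Lambda,\bar E\}\big).
\end{equation}
In particular $|\widehat A_n^{-1}-I|\le C\theta J$, and $|E_n|\le C\theta J$ by
\eqref{neumann}.

\emph{Step 4: inversion.} We have $|\Delta|\le CtJ$ and
$|\bar B^{-1}-I+\bar E|\le C\theta^2J$. Applying the resolvent identity twice, we
get
\begin{equation}\label{Adir}
\widehat A_n\equiv\bar B^{-1}-\bar B^{-1}\Delta\bar B^{-1}
\equiv\bar B^{-1}-t\big(\mathsf q-\{\Lambda+\mathsf q,\bar E\}\big).
\end{equation}
With $B:=\widehat A_{n-1}(Y)$ we also have
$$
\EE B^{-1}-\bar B^{-1}=\bar B^{-1}\,\EE\big((B-\bar B)B^{-1}(B-\bar B)\big)\,\bar B^{-1}.
$$
This is bounded by $CJsJsJ$, so it is negligible. Subtracting \eqref{Ainv} from
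\eqref{Adir} and using $2\Lambda+\mathsf q=\mathsf p$, we obtain
$$
\tfrac12\big(\widehat A_n-\widehat A_n^{-1}\big)
\equiv-\tfrac12\EE\big(B-B^{-1}\big)-t\mathsf q+\tfrac t2\{\mathsf p,\bar E\}.
$$
Let $\bar F:=\EE F_{n-1}(Y)$. Since $\EE q(R_i)=q(r_i)+o(1)$ and
$|\bar E-\bar F|\le C\theta^2J$, this gives
$F_n\equiv-\bar F+\frac t2\{\mathsf p,\bar F\}$. Finally
$|\bar F_{ii}|\le C(\xi_i+\theta^2)$ by Lemma~\ref{lem-step}(c). Replacing
$p_v(r_i)$ by $p_v(r_i)\vee c_*$ on the diagonal is therefore a negligible
change.
\end{proof}

The potential $\lambda_{n,ij}$ can be negative when $i\ne j$. The linear part of
\eqref{rec} is nevertheless stable. For fixed $i,j$, consider the positive
kernels $\Ma_k:=(1-t\lambda_{k,ij})\,\Ka_k$.

\begin{lem}\label{lem-fk}
For $-1\le k\le l\le n$ we have $\Ma_l\cdots\Ma_{k+1}(1)\le C(1-ct)^{l-k}$.
\end{lem}

\begin{proof}
This is clear for $i=j$. For $i\ne j$, put $h_k:=h+\frac t2G_k$ and
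$W_k:=h_k(r_{k,i})\,h_k(r_{k,j})$, so that $c\le W_k\le C$. By
Lemma~\ref{lem-step}(b)--(e),
$$
\Cov\big(h_{n-1}(R_i),h_{n-1}(R_j)\big)=O(\theta t)
$$
and
$$
\big(1-\tfrac t2p_v(r_i)\big)\,\EE h_{n-1}(R_i)
=\big(h+tG_v+\tfrac t2G_u\big)(r_i)+O(\theta t).
$$
By Lemma~\ref{lem-id}, $h+tG_v+\frac t2G_u=h_n-\frac t2\sqrt a$. Multiplying the
estimates for $i$ and $j$ gives $\Ma_n(W_{n-1})\le(1-ct)W_n$ for small $\theta$.
The same computation, with the same function $h$, applies at all earlier steps.
The lemma follows by iteration.
\end{proof}

\subsection{End of the proof}

The statement \eqref{IH} holds for $n=-1$. Assume it for $n-1$, where $n\ge0$ has
either parity. Since $s_n\le\theta J$, we have
$[b_{k,ij}^2]_n^{1/2}\le C\theta J_{ij}$. We apply the Cauchy--Schwarz inequality
to each product $b_{k,il}\,b_{k,l'j}$ in \eqref{rem}, and Lemma~\ref{lem-xi} to
the diagonal term. This yields
\begin{equation}\label{Rsum}
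[\,|\Ra_{k,ij}|\,]_n\le C\theta^2J_{ij}.
\end{equation}
Iterating \eqref{rec}, we have for $l\le n$
$$
|F_{l,ij}|\le\Ma_l\cdots\Ma_0(|F_{-1,ij}|)+\sum_{k=0}^l\Ma_l\cdots\Ma_{k+1}(|\Ra_{k,ij}|),
$$
where $|F_{-1}|\le CtI$. Cut the sum into blocks of $N$ consecutive indices,
starting from $k=l$. Inside one block, the product of the factors
$1-t\lambda_{k,ij}$ is at most $C$. By \eqref{Rsum} and Lemma~\ref{lem-fk}, block
number $m\ge0$ contributes at most $C(1-ct)^{mN}\theta^2J_{ij}$. Summing over $m$
gives the first bound below. The second then follows from \eqref{energy} with
$\chi_k=Ct\theta^2J_{ij}+|\Ra_{k,ij}|$:
\begin{equation}\label{Fbound}
|F_l|\le C\theta^2J\quad(l\le n),\qquad
[\sd_k(F_{k-1,ij})^2]_n^{1/2}\le C\theta^2J_{ij}.
\end{equation}

It remains to return from $F$ to $E$. By \eqref{defF},
$$
E_k=F_k-\tfrac t2\diag\big(q(r_{k,i})\big)+\tfrac12\sum_{m\ge2}(-E_k)^m.
$$
The preliminary bound $|E_n|\le C\theta J$ and \eqref{Fbound} give
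$|E_n|\le C\theta^2J$. If $|X|,|X'|\le\theta J$, then by \eqref{neumann}
$$
|X^m-X'^m|\le m(7\theta)^{m-1}J\,|X-X'|\,J.
$$
We apply this to the values of $E_{k-1}$ at two independent samples of
$\Ka_k(x,\cdot)$, and find
$$
s_k\le\sd_k(F_{k-1})+CtI+C\theta\,Js_kJ\qquad(k\le n).
$$
Hence $[s_{k,ij}^2]_n^{1/2}\le C\theta^2J_{ij}$. None of the constants depends on
$\theta$ or on $n$. Choosing $\theta$ such that $C\theta\le1$, we obtain
\eqref{IH} for $n$. Theorem~\ref{theo-1} is proved. \qed

\section{Entropic and unregularized optimal transport}\label{sec-eot}

\subsection{Proof of Theorem~\ref{theo-2}}

We may assume that $\varepsilon$ is small. The spectra of the matrices $A_n$ then
lie in $[c,C]$, and every $\Ka_n(x,\cdot)$ satisfies $\TT_2(Ct)$.

\emph{Entropy decay.} The one-site conditional potentials of $\mu$ have second
derivative at least $u''-\delta$. They are thus uniformly bounded perturbations
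of uniformly convex functions, and the conditional laws satisfy $LS(\rho)$ with
$\rho\le C$. The criterion of Otto and Reznikoff~\cite{or} states the following.
If the one-site conditional laws satisfy $LS(\rho)$, and
$|\partial_{ij}U|\le K_{ij}$ for $i\ne j$ with a symmetric matrix $K\ge0$ such
that $\rho\|K\|_2<1$, then $\mu$ satisfies $LS(\rho/(1-\rho\|K\|_2))$. Hence
$\mu$ satisfies $\TT_2(C)$ for small $\delta$.

We now use the argument of~\cite{ccgt,dp}, which turns a Hessian bound into a
rate. Put $\Ha_n:=\Ha(P_{\mu,\eta}\,|\,\Pa_n)$, $\pi_{2n}:=\mu\Ka_{2n}$ and
$\pi_{2n+1}:=\eta\Ka_{2n+1}$. The potentials $\varphi_n$ have quadratic growth,
so they are integrable. By \eqref{sinkhorn}, $P_{\mu,\eta}$ therefore minimizes
$\Ha(\cdot\,|\,\Pa_n)$ among the couplings of $(\mu,\eta)$, and
$$
\Ha_{2n}-\Ha_{2n+1}=\Ha(\eta\,|\,\pi_{2n}),\qquad
\Ha_{2n+1}-\Ha_{2n+2}=\Ha(\mu\,|\,\pi_{2n+1})\ge0.
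$$
Let $(X,X')$ be an optimal coupling of $(\mu,\pi_{2n+1})$, and draw $Y$ from
$\Ka_{2n+2}(X',\cdot)$. Then $(X,Y)$ is a coupling of $(\mu,\eta)$. The entropy of
$\Ka_{2n+2}(x',\cdot)$ relative to $\Ka_{2n+2}(x,\cdot)$ is a Bregman divergence
of $\varphi_{2n+2}/t$, so it is at most $C\|x-x'\|^2/t$. We use in turn the
convexity of the entropy, the inequality $\TT_2(C)$, and data processing with
$\mu=\pi_{2n}\Ka_{2n+1}$:
$$
t\,\Ha_{2n+2}\le C\,\Da_2(\pi_{2n+1},\mu)^2\le C\,\Ha(\pi_{2n+1}\,|\,\mu)
\le C\,\Ha(\eta\,|\,\pi_{2n})\le C\,(\Ha_{2n}-\Ha_{2n+2}).
$$
Thus $\Ha_{2n}\le(1+ct)^{-n}\Ha_0$. Since $\int x_i\,\partial_iU\,d\mu=1$, the
one-site second moments of $\mu$ are at most $C$, and likewise for $\eta$. Also
$\varphi_0$ is at most the Legendre transform of $\varphi_{-1}$. It follows that
$$
t\,\Ha_0\le t\,\Ha(\mu\otimes\eta\,|\,\Pa_0)
=\int\big(\varphi_0(x)+\varphi_{-1}(y)-x\cdot y\big)\,\mu(dx)\eta(dy)\le Cd.
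$$

\emph{The bridge.} We use the entropic continuity theorem
\cite[Theorem~1.1]{dm}. Let $\Ka,\La$ be transitions such that every
$\Ka(x,\cdot)$ satisfies $\TT_2(\rho)$, and put
$\mathsf h:=\Ha(\mu\times\La\,|\,\mu\times\Ka)$. Then their means and covariances
satisfy
$$
\int\|m_\Ka-m_\La\|^2\,d\mu\le2\rho\,\mathsf h,\qquad
\int\|\sigma_\Ka-\sigma_\La\|_F\,d\mu
\le4\rho\,\mathsf h+\Big(8\rho\,\mathsf h\int\tr(\sigma_\La)\,d\mu\Big)^{1/2},
$$
where $\|\cdot\|_F$ is the Frobenius norm. Take $\Ka=\Ka_{2n}$, $\rho=Ct$, and
for $\La$ the forward transition of $P_{\mu,\eta}$. This gives (iii). It also
shows that \eqref{main} passes to the limit almost everywhere.

The bridge has a density $\exp((x\cdot y-\varphi(x)-\psi(y))/t)$ with respect to
$\mu\otimes\eta$, see~\cite{nutz}. So $\varphi$ is, up to scaling, a log-Laplace
transform that is finite almost everywhere. It is therefore finite and smooth
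everywhere. With this version of $\La$, the bounds hold at every point. The odd
indices give the backward transition, and (i) is proved.

\emph{The Brenier map.} By (i), the maps $m_{\mu,\eta}$ are $C$-Lipschitz
gradients of $c$-strongly convex functions, and they are locally bounded
uniformly in $t$. Along a sequence $t\to0$ they converge locally uniformly to a
map $\bT$ of the same kind. Under the bridge,
$\EE\|Y-m_{\mu,\eta}(X)\|^2\le Cdt$, so $\bT$ sends $\mu$ to $\eta$. By
uniqueness~\cite{mccann}, it is the Brenier map. The entrywise bounds on the
Jacobians are preserved under weak-$*$ limits. Exchanging the marginals gives the
bounds for $\bT^{-1}$, and (ii) is proved. \qed

\subsection{Some classes of models}

Let ${\rm dist}$ be a metric on $\{1,\dots,d\}$ and let $\gamma\ge0$. The matrix
norm $\max_i\sum_je^{\gamma\,{\rm dist}(i,j)}|X_{ij}|$ is submultiplicative, and
it dominates $\|X\|_2$ for symmetric $X$. If it is at most $1$ for $Q$, it is at
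most $2$ for $J$. This gives the following statement.

\begin{cor}\label{cor-decay}
In the setting of Theorem~\ref{theo-2}, suppose that
$\sum_je^{\gamma\,{\rm dist}(i,j)}Q_{ij}\le1$ for all $i$. Then
$$
\sum_{j\ne i}e^{\gamma\,{\rm dist}(i,j)}\,\|\partial_j\bT_i\|_\infty\le2\varepsilon
\qquad\mbox{for all }i.
$$
The same holds for $\bT^{-1}$, and for $t^{-1}$ times the conditional covariances
of the Sinkhorn and Schr\"odinger transitions. In particular, $\bT$ and
$\bT^{-1}$ are $C$-Lipschitz for every $\ell^p$ norm, $1\le p\le\infty$.
\end{cor}

\paragraph{Pair interactions.}
Consider interactions $\sum_{i<j}\beta_{ij}\,w(x_i,x_j)$, where $(\beta_{ij})$ is
symmetric and $w$ is smooth with bounded first and second derivatives. The
theorems apply as soon as $\max_i\sum_j|\beta_{ij}|$ is small. In the mean field
case $\beta_{ij}=\beta/d$ we can take $Q_{ij}=\frac12(1_{i=j}+1/d)$. We then
obtain $|\partial_j\bT_i|\le2\varepsilon/d$ for $i\ne j$.

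\paragraph{Mixtures of $2^d$ Gaussians.}
Let $\varsigma\in\{-1,1\}^d$ have weights proportional to
$\exp(\frac12\varsigma\cdot K\varsigma)$, where $K$ is symmetric with zero
diagonal and $\beta:=\max_i\sum_j|K_{ij}|<1$. Let $\eta$ be the law of
$\varsigma$ plus an independent $\mathcal N(0,\varrho I)$ vector. Up to a
constant, take $v(z)=z^2/(2\varrho)-\log\cosh(z/\varrho)$, which is a double well
for $\varrho<1$. Let $\EE_y$ refer to the Ising model with external field
$y/\varrho$. Then
$$
\varrho\,\partial_i\Va(y)=\tanh(y_i/\varrho)-\EE_y\varsigma_i,\qquad
\EE_y\varsigma_i=\EE_y\tanh\big(y_i/\varrho+(K\varsigma)_i\big),
$$
and $\varrho\,\partial_j\EE_y\varsigma_i=\Cov_y(\varsigma_i,\varsigma_j)$. For
$i\ne j$, F\"ollmer's estimate~\cite{follmer} bounds this covariance by
$\sum_{k\ge1}(|K|^k)_{ij}$. Hence
$$
|\partial_i\Va|\le\beta/\varrho,\qquad
|\nabla^2\Va|\le\varrho^{-2}\Big(2\beta I+\sum_{k\ge1}|K|^k\Big).
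$$
For each $\varrho>0$, the theorems therefore apply when
$\beta\le\beta_0(\varrho)$. In particular, the Brenier map from the standard
Gaussian measure to this mixture is bi-Lipschitz uniformly in $d$.

\paragraph{The interaction must be small.}
Take a standard Gaussian $\mu$, the potential $v=u$, and
$\Va(y)=-\frac\beta{2d}(\sum_i\tanh y_i)^2$ up to a constant. Condition \eqref{H}
holds with $\delta=2\beta$. For large $\beta$, Varadhan's lemma shows that the
symmetric variable $d^{-1}\sum_i\tanh y_i$ stays away from $0$ under $\eta$, with
probability tending to one. The $1$-Lipschitz function $d^{-1/2}\sum_i\tanh y_i$
then has a variance of order $d$. By the Gaussian Poincar\'e inequality, every
map that sends $\mu$ to $\eta$ has a Lipschitz constant at least of order
$\sqrt d$.

\subsection{A Brenier theorem in infinite volume}

Kolesnikov and Zaev~\cite{kz} ask when the optimal stationary coupling of two
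ergodic measures is induced by a map. They construct such a map from certain
Gibbs measures to the Gaussian measure. We answer the question for pairs of
weakly interacting multi-well fields, and obtain a quasi-local map.

Let $(\vartheta_i)$ be the shifts on $\RR^{\ZZ^k}$. Let $\mathsf U,\mathsf V$ be
smooth functions of finitely many coordinates, with bounded first and second
derivatives. Identify the box $B_n:=\{-n,\dots,n\}^k$ with a discrete torus. Let
$\mu^n$ and $\eta^n$ be the measures on $\RR^{B_n}$ with one-site potentials
$u,v$ and interactions $\beta\sum_i\mathsf U\circ\vartheta_i$ and
$\beta\sum_i\mathsf V\circ\vartheta_i$. Extended periodically, they are
stationary with bounded one-site second moments. They are therefore tight on the
space of configurations with $\|x\|_w:=\sum_je^{-|j|}|x_j|<\infty$, where $|j|$
is the graph distance to $0$. In this subsection, $(\mu,\eta)$ is any limit point
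of $(\mu^n,\eta^n)$.

\begin{cor}
For $|\beta|$ small enough, exactly one stationary coupling $(X,Y)$ of
$(\mu,\eta)$ minimizes $\EE|X_0-Y_0|^2$. It satisfies $Y=\bT(X)$ and $X=\bS(Y)$,
where $\bT$ and $\bS$ commute with the shifts and
$$
|\bT_0(x)-\bT_0(x')|+|\bS_0(x)-\bS_0(x')|\le C\,\|x-x'\|_w.
$$
\end{cor}

\begin{proof}
Let $\bT^n=\nabla\varphi^n$ be the Brenier map from $\mu^n$ to $\eta^n$, with
inverse $\bS^n$. By uniqueness, both commute with the shifts of the torus. For
small $|\beta|$, Corollary~\ref{cor-decay} applies with $\gamma=1$. So $\bT^n_0$
and $\bS^n_0$ are $C$-Lipschitz for $\|\cdot\|_w$, and they are uniformly bounded
at the origin. Along a further subsequence they converge pointwise to some
$\bT_0$ and $\bS_0$. Put $\bT_i:=\bT_0\circ\vartheta_i$ and
$\bS_i:=\bS_0\circ\vartheta_i$. Passing to the limit in the finite-dimensional
distributions gives $({\rm id},\bT)_\#\mu=(\bS,{\rm id})_\#\eta$.

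Let $(X,Y)$ be any stationary coupling and put $X':=\bS(Y)$. Then $X'$ has law
$\mu$ and $Y=\bT(X')$. The restrictions of $X$ and $X'$ to $B_n$ have the same
law, and $\varphi^n$ is $c$-strongly convex with quadratic growth. Therefore
$$
\frac1{|B_n|}\sum_{i\in B_n}\EE\big(\bT^n_i(X'_{B_n})\,(X'_i-X_i)\big)
\ge\frac c2\,\EE|X_0-X'_0|^2.
$$
The $L^2$ distance between $\bT^n_i(X'_{B_n})$ and $\bT^n_0(\vartheta_iX')$ is at
most $C\sum_{j:\,i+j\notin B_n}e^{-|j|}$, and the average of this bound over
$i\in B_n$ tends to $0$. Moreover $\bT^n_0(X')\to Y_0$ in $L^2$, by dominated
convergence. In the limit we obtain
$$
\EE|X_0-Y_0|^2-\EE|X'_0-Y_0|^2=2\,\EE\big(Y_0(X'_0-X_0)\big)\ge c\,\EE|X_0-X'_0|^2.
$$
Hence $(X',Y)$ is optimal, and every optimal coupling satisfies $X=X'$.
\end{proof}

\end{document}
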